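# Polynomial Mixing of Blocked Gibbs Samplers for Learning DAGs

Claude

*Autonomous unpublished manuscript*

## Abstract

Goudie and Mukherjee (2016) sample from the posterior over directed acyclic graphs (DAGs) by redrawing the parent sets of $q$ nodes at a time, and leave open when a fixed $q$ prevents trapping. We prove that blocks of constant size give polynomial mixing on large connected networks, from any starting point and with a number of observations logarithmic in the number $p$ of nodes. We study their sampler and a counterpart on Markov equivalence classes. If the true network has bounded treewidth, a linear loss of score away from the truth suffices, however strong the dependence. On equivalence classes, this loss follows from the usual conditions for the PC-algorithm. For weakly dependent binary variables with detectable interactions, blocks of two nodes give relaxation time $O(p^2)$ on equivalence classes, for every DAG of bounded in-degree. For the original sampler, on weakly dependent networks of in-degree $d$ whose families overlap in at most one node, the required block size is exactly $\max(2,d)$. This last result does not assume faithfulness, and it yields an exponential separation from the MC³ and REV samplers.

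**Keywords:** structure learning, DAGs, Gibbs sampling, mixing time, treewidth, characteristic imsets

## 1. Introduction

We consider the time needed to sample from the posterior distribution over the graph of a Bayesian network, given $n$ observations of $p$ variables. A sparse network can often be identified from $n=O(\log p)$ observations, and the PC-algorithm does this in polynomial time (Kalisch and Bühlmann, 2007). Our aim is a comparable guarantee for Markov chain Monte Carlo.

The MC³ sampler (Madigan and York, 1995) and the REV sampler (Grzegorczyk and Husmeier, 2008) alter at most two parent sets in a step. Goudie and Mukherjee (2016) redraw $q$ parent sets jointly. They report large gains with $q=3$, but give an example in which $q=2$ fails, and caution that similar traps are hard to exclude for their default. To our knowledge, the strongest mixing bound for a structure posterior is that of Zhou and Chang (2023), who extend the analysis of variable selection by Yang et al. (2016) to a Metropolis sampler on Gaussian equivalence classes. They require the minimal I-map of *every* ordering of the variables to have small degree and detectable coefficients. This excludes even the chain $1\to2\to\dots\to p$, in which the ordering $1,p,p-1,\dots,2$ gives node 1 degree $p-1$. They leave samplers on DAGs open. Bernstein and Tetali (2017) study mixing within a single equivalence class.

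In this paper we prove mixing bounds that assume nothing about the minimal I-maps of wrong orderings. For networks of bounded treewidth, we show that any distant graph can be improved by replacing one piece of it with the truth, and that a block of constant size can make this replacement (Theorems 3 and 6). Under weak dependence we remove the restriction on treewidth, allow hubs, and obtain polynomials of low degree (Theorems 4, 5 and 7). We also give data on which the sampler of Goudie and Mukherjee, with its default block size, mixes in polynomial time, while MC³ and REV need time exponential in $n$ (Proposition 8).

## 2. Notation and Model

Let $V=[p]=\{1,\dots,p\}$ with $p\ge2$, and let $\mathcal G$ be the set of DAGs on $V$ with in-degree at most $\kappa\ge1$. We write $\mathrm{pa}^G_v$ for the parents of $v$ in $G$, and $G[S]$ for the subgraph induced on $S$. Up to a constant, the log posterior is a modular *score*
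$$s(G)=\sum_{v}s_v(\mathrm{pa}^G_v),\qquad s_v(\emptyset)=0 .$$

The true DAG is $G^*\in\mathcal G$. It has parent sets $\mathrm{pa}^*_v$, *families* $F_v=\mathrm{pa}^*_v\cup\{v\}$ and in-degree at most $d\le\kappa$. We number the nodes so that its edges run from smaller to larger labels. The samplers make no use of this numbering.

A DAG $G$ *supports* a set $S$ with $|S|\ge2$ if some $v\in S$, called the *head* of $S$, has $S\setminus\{v\}\subseteq\mathrm{pa}^G_v$. The head is unique, and the property depends only on $G[S]$. The collection $C(G)$ of supported sets is the support of the characteristic imset of Studený et al. (2010). They show that $G$ and $H$ are Markov equivalent if and only if $C(G)=C(H)$, and that the sets of sizes two and three already determine the class. A set with $2\le|S|\le\kappa+1$ is *true* if it lies in $C(G^*)$, and *false* otherwise. The head of a true set is its largest element.

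We call $s$ *score equivalent* if there are numbers $r_S$ with $s_v(A)=\sum_{\emptyset\ne T\subseteq A}r_{T\cup\{v\}}$. Then
$$s(G)=\sum_{S\in C(G)}r_S. \tag{1}$$

We use two posteriors. The first is $\mu\propto e^{s}$ on $\mathcal G$. The second, for score equivalent $s$, is $\nu\propto e^{s}$ on equivalence classes, so that the prior counts each class once.

## 3. Blocked Gibbs Samplers for Structure Learning

In this section we describe the two samplers and the inequality used to analyse them. Both choose a block $W$ of $q$ nodes uniformly at random. The block partitions the states into *fibres*, and the next state is drawn from the posterior restricted to the current fibre.

### 3.1 The DAG Sampler

This is the sampler of Goudie and Mukherjee, and its target is $\mu$. Two DAGs share a fibre if their parent sets agree outside $W$. A fibre has at most $p^{\kappa q}$ elements. For this sampler, $\mathrm{dist}(G,H)$ is the number of nodes whose parent sets differ.

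### 3.2 The Class Sampler

This sampler targets $\nu$. The classes of $G$ and $H$ share a fibre if $C(G)$ and $C(H)$ agree on all sets with at most one node in $W$. Thus a step redraws the edges inside $W$ and the v-structures that involve at least two of its nodes. Unlike Metropolis samplers on classes (Madigan et al., 1996; Zhou and Chang, 2023), it has no rejection step. Here $\mathrm{dist}(G,H)=|C(G)\,\triangle\,C(H)|$.

Within a fibre, the adjacencies between $W$ and its complement are fixed. The parent sets of $W$ in any member DAG therefore determine all remaining pairs and triples. So there are again at most $p^{\kappa q}$ candidates, and each can be checked in polynomial time by constructing a member DAG (Dor and Tarsi, 1992).

For either sampler, two states at distance $j$ share a fibre for some $W$ with $|W|\le2j$, and then for every larger $W$.

### 3.3 Improvable States

Write $\pi$ for the target and $\|f\|^2=\sum_H\pi(H)f(H)^2$. The Dirichlet form of either sampler is
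$$\mathcal E_q(f)=\binom pq^{-1}\sum_{|W|=q}\mathcal E_W(f),\qquad \mathcal E_W(f)=\sum_{\text{fibres }\Phi}\ \sum_{H\in \Phi}\pi(H)\,(f(H)-\bar f_\Phi)^2,$$
where $\bar f_\Phi$ is the $\pi$-mean of $f$ on $\Phi$. Enlarging $W$ merges fibres, so $\mathcal E_q$ is nondecreasing in $q$.

The relaxation time $t_{\rm rel}$ is the least constant such that $\mathrm{Var}_\pi f\le t_{\rm rel}\,\mathcal E_q(f)$ for all $f$. The transition operator is an average of projections and has no negative eigenvalues. If $|s_v|\le b$ for all $v$, the mixing time from the worst starting point therefore satisfies (Levin and Peres, 2017, Theorem 12.4)
$$t_{\rm mix}\le\lceil t_{\rm rel}\log(4/\pi_{\min})\rceil=O\big(t_{\rm rel}\,p\,(b+\kappa\log p)\big).\tag{2}$$

A state is *$(q,L)$-improvable* if, for some block of at most $q$ nodes, its fibre contains a state whose score is higher by at least $L$. The following is a Gibbs version of the unimodality arguments of Yang et al. (2016) and Zhou and Chang (2023).

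**Lemma 1** *Let $U$ be the set of $(q,L)$-improvable states, and suppose $\varepsilon=p^{(\kappa+1)q}e^{-L}\le1$. Then $\pi(U)\le\varepsilon$, and for every $f$,*
$$\sum_{H\in U}\pi(H)f(H)^2\le4\binom pq\mathcal E_q(f)+2\varepsilon\|f\|^2 .$$

**Proof** See Appendix A. ∎

## 4. Conditions for Rapid Mixing

The results in this section are deterministic statements about scores. Section 5 verifies their conditions for random data.

### 4.1 Networks of Bounded Treewidth

Giving a set $R$ of nodes their true parents may create cycles, because the current graph $H$ is arbitrary. No cycle arises if we also remove all parents of the true neighbours of $R$ that lie outside $R$. The price of doing so depends only on the boundary of $R$ in $G^*$. We therefore cut $G^*$ into pieces with small boundaries, using a number of cuts proportional to the number of errors in $H$.

**Lemma 2** *Let a graph on $V$ have treewidth at most $t$, and let its nodes have weights in $[0,M/2]$ with total $k\ge M>0$. There is a partition of $V$ into possibly empty sets $Y,R_1,\dots,R_m$, together with sets $Y_i\subseteq Y$, such that*
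$$m\le3k/M,\qquad|Y|\le(t+1)m,\qquad|Y_i|\le5(t+1),$$
*each $R_i$ has weight at most $3M$, and every neighbour of $R_i$ lies in $R_i\cup Y_i$.*

**Proof** See Appendix B. ∎

Decompositions of this kind are standard (Bodlaender et al., 2016). Averaging over the pieces of a separator decomposition is the method by which Mustafa and Ray (2010) and Chan and Har-Peled (2012) analyse geometric local search. Friggstad et al. (2019) show that a stability condition makes local search exact in clustering.

**Theorem 3** *Consider either sampler, with its own distance. Suppose that, for some $B,\gamma,k_0>0$,*

- *(A) the skeleton of $G^*$ has treewidth at most $t$;*
- *(B) $|s_v(A)|\le Bn$ for all $v$ and all $|A|\le\kappa$;*
- *(C) $s(G^*)-s(H)\ge\gamma n\,\mathrm{dist}(H,G^*)$ whenever $\mathrm{dist}(H,G^*)\ge k_0$.*

*Put $M=\lceil k_0+(t+1)(42B/\gamma+10\cdot2^\kappa)\rceil$. If $n\ge49(\kappa+1)\gamma^{-1}\log p$ and $8M\le q\le p$, then*
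$$t_{\rm rel}\le12\,p^{8(\kappa+1)M}.$$

**Proof** See Appendix C. ∎

Condition (C) only compares other graphs with the truth, and does not assume that any path of increasing score exists. It also allows several competing modes within distance $k_0$ of the truth. The theorem needs neither faithfulness nor decay of correlations. For the DAG sampler it does not need score equivalence.

### 4.2 Arbitrary Networks

If the terms of (1) have the right signs, their relative sizes and the shape of the network do not matter.

**Theorem 4** *Suppose $r_S\ge L$ for every true set and $r_S\le-L$ for every false set, where $L\ge(2\kappa+4)\log p$. Then the class sampler with any $q\ge2$ has $t_{\rm rel}\le4p^2$, and $\nu$ gives the true class probability at least $1-p^{-2}$.*

**Proof** See Appendix D. ∎

The proof works backwards from the sinks of $G^*$, as does Chickering (2002). Its moves are among the edges of the characteristic imset polytope found by Linusson et al. (2023). We show that they can be chosen so that no correct coordinate is ever spoiled.

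### 4.3 The DAG Sampler with Small Blocks

The DAG sampler must also move within equivalence classes, which can be slow (Bernstein and Tetali, 2017). Call $G^*$ *simple* if any two of its families share at most one node. Polytrees, DAGs whose skeleton has girth at least five, and square grids directed upwards and rightwards are simple. For such networks, true sets may have terms of either sign, provided that each family can be identified on its own.

**Theorem 5** *Let $G^*$ be simple, $q_0=\max(2,d)\le p$ and $L\ge((\kappa+1)q_0+4)\log p$. Suppose that*

- *(D) $r_S\le-L$ for every false set;*
- *(E) for each $v$, every DAG $K$ on $F_v$ that is not equivalent to $G^*[F_v]$ has $s(K)\le s(G^*[F_v])-L$.*

*Then the DAG sampler with any $q\ge q_0$ has $t_{\rm rel}\le6p^4+16p^{q_0+1}$, and $\mu$ gives the true class probability at least $1-p^{-3}$.*

**Proof** See Appendix E. ∎

For the defaults $\kappa=q=3$ of Goudie and Mukherjee, the bound is $22p^4$.

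## 5. Results

In this section we apply the theorems to $n$ independent observations from a distribution that is Markov to $G^*$.

### 5.1 Setup

For *binary* data, with values $\pm1$, we use the BDeu marginal likelihood with a fixed equivalent sample size (Heckerman et al., 1995). For centred *Gaussian* data we use the likelihood term $-\frac n2\log\mathrm{RSS}_v(A)$, where $\mathrm{RSS}_v(A)$ is the residual sum of squares of $v$ on $A$, as in BIC-type posteriors. Constants may depend on the fixed parameters of each statement, but never on $n$, $p$ or $\beta$.

### 5.2 Dependence of Arbitrary Strength

Let $G^*$ have treewidth at most $t$ and degree at most $\Delta$. For binary data, assume that all its conditional probabilities are at least $\eta>0$. For Gaussian data, assume that every correlation matrix of at most $\kappa+1$ variables has eigenvalues at least $\eta$.

We also assume *restricted strong faithfulness* (Uhler et al., 2013), the condition on which the PC-algorithm relies. In terms of mutual information, it says that $I(X_u;X_z\mid X_T)\ge\tau>0$ for all $T\subseteq V\setminus\{u,z\}$ with $|T|\le2\kappa$, in each of these cases:

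- $u$ and $z$ are adjacent;
- they are nonadjacent and have a common child in $T$;
- they are nonadjacent and have a common neighbour outside $T$ that is not a common child.

Call $G^*$ *$\ell$-rigid* if each edge is compelled in the subgraph induced on the nodes within distance $\ell$ of it. For example, $G^*$ is 1-rigid if every edge belongs to a v-structure.

**Theorem 6** *Put $D=2^\kappa(\Delta+1)$, fix $0<\gamma_0\le\tau/(D+2)$, and let the prior weight be $e^{-\gamma_0n}$ per edge. There are constants $q_1$ and $C$ such that, if $n\ge C\log p$, the following holds with probability at least $1-1/p$. The class sampler with $q\ge\min(q_1,p)$ has $t_{\rm mix}\le np^{C}$, and the true class has posterior probability at least $1-1/p$. If $G^*$ is $\ell$-rigid for a fixed $\ell$, the same holds for the DAG sampler.*

**Proof** See Appendix F. ∎

The statement for the class sampler includes a Gaussian Markov chain with any fixed correlation other than $0$ and $\pm1$.

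### 5.3 Weak Dependence

Now let the data be binary, with no bound on treewidth or out-degree. Suppose that
$$|E[X_v\mid X_{\mathrm{pa}^*_v}]-m_v|\le\beta$$
for some numbers $|m_v|\le1/2$. Put $Z_v=(X_v-m_v)/\sqrt{1-m_v^2}$ and $Z_T=\prod_{u\in T}Z_u$. Expand each conditional probability table as
$$E[Z_v\mid X_{\mathrm{pa}^*_v}]=\sum_{T\subseteq\mathrm{pa}^*_v}\theta_{T\cup\{v\}}Z_T,$$
and set $\theta_S=0$ for false $S$. Fix $a>0$, and call a true set *strong* if $|\theta_S|\ge a\beta$.

Let the prior weight be $e^{-\lambda_0}$ per free parameter, and write $\lambda=\lambda_0+\frac12\log n$.

**Theorem 7** *There are constants $c,C>0$ such that, if*
$$C(\log p+n\beta^3)\le\lambda\le cn\beta^2,\tag{3}$$
*the following hold with probability at least $1-1/p$.*

- *(a) If every true set is strong, the class sampler with $q\ge2$ has $t_{\rm mix}=O(n\beta^2p^3)$.*
- *(b) Suppose that $G^*$ is simple and every family with at least two nodes is strong. Suppose also that, whenever $|\mathrm{pa}^*_v|\ge2$ and $z\in\mathrm{pa}^*_v$, the set $F_v\setminus\{z\}$ contains a strong set. Then the DAG sampler with $q\ge\max(2,d)$ has $t_{\rm mix}=O(n\beta^2p^{\max(5,d+2)})$.*

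*In both cases the true class has posterior probability at least $1-1/p$.*

**Proof** See Appendix G. ∎

Condition (3) can be met whenever $\beta$ is below a constant and $n$ exceeds a constant multiple of $\beta^{-2}\log p$. At that sample size, part (a) gives mixing in $O(p^3\log p)$ steps.

Part (b) permits unfaithful distributions. An example is $E[X_4\mid X_1,X_2,X_3]=\frac\beta3(X_1+X_2+X_1X_2X_3)$ with independent uniform parents. Here $X_3$ is independent of its child, so the population PC-algorithm deletes a true edge.

### 5.4 An Example That Needs Blocks of Size $d$

Let $3\le d\le\kappa$ and $p>d$. Let all variables other than $X_y$, where $y=d+1$, be independent and uniform, and let $y$ have parents $1,\dots,d$ with
$$E[X_y\mid X_1,\dots,X_d]=\tfrac{\beta}{d+1}\,(X_1+\dots+X_d+X_1X_2\cdots X_d).$$
This network satisfies the conditions of Theorem 7(b) with $a=1/(d+1)$.

**Proposition 8** *Under (3), with probability at least $1-1/p$, every $\mu$-reversible chain that changes fewer than $d$ parent sets per step has $t_{\rm rel}\ge\frac12p^{-(\kappa+1)d}e^{\lambda/2}$.*

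**Proof** See Appendix G. ∎

For $q=1$, the same argument applies to a network with a single strong edge, which cannot be reversed in one step. So the block size $\max(2,d)$ cannot be lowered.

Now take $d=\kappa=3$, fix a small $\beta$, and let $\lambda=cn\beta^2$. The DAG sampler with $q=3$ has relaxation time at most $22p^4$. Those of MC³ and REV are at least $e^{\Omega(n)}/p^{O(1)}$.

## 6. Discussion

We have shown that blocks of constant size give polynomial mixing on large connected networks, in two settings that call for different block sizes. Under weak dependence, a block need only rearrange one family. Under strong dependence, our argument needs a block that corrects enough errors to pay for a separator of the true graph.

The results have limits. The block size in Theorem 3 is a large constant and enters the exponent, so that theorem is not a practical recipe. The priors must penalise complexity at a rate matched to the signal, much as the level of the PC-algorithm must be tuned. The uniform prior is not covered at logarithmic sample sizes. The DAG sampler needs conditions on the graph that the class sampler does not, and the two target different posteriors.

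We prove no polynomial bound for networks that have both large treewidth and strong dependence. Nor do we treat posteriors that are uncertain about a growing number of edges.

## Appendix A. Proof of Lemma 1

For $H\in U$, choose a block $W(H)$ of size $q$ that improves it. Let $g(H)$ be the highest-scoring state in its fibre, with ties broken by a fixed rule. A state $H'$ has at most $p^{(\kappa+1)q}$ preimages, each of mass at most $e^{-L}\pi(H')$. Hence $\pi(g^{-1}(H'))\le\varepsilon\pi(H')$, and $\pi(U)\le\varepsilon$.

Fix $W$ and a fibre $\Phi$ with top state $H'$. Summing over those $H\in\Phi\cap U$ with $W(H)=W$, none of which is $H'$, gives
$$\sum\pi(H)(f(H)-f(H'))^2\le2\sum\pi(H)(f(H)-\bar f_\Phi)^2+2\pi(H')(f(H')-\bar f_\Phi)^2 .$$
Adding over fibres and blocks, we obtain
$$\sum_{H\in U}\pi(H)\big(f(H)-f(g(H))\big)^2\le2\binom pq\mathcal E_q(f).$$
The lemma follows from $f(H)^2\le2(f(H)-f(g(H)))^2+2f(g(H))^2$. ∎

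## Appendix B. Proof of Lemma 2

Take a rooted tree decomposition of width at most $t$ in which each bag has at most two children and is the highest bag of at most one node. A nice tree decomposition with empty root has these properties (Kloks, 1994). Place the weight of each node on its highest bag.

While the remaining tree has weight at least $M$, choose a lowest bag whose subtree has weight at least $M$. Cut this subtree off as a part, and replace it by a dummy leaf of weight $M/2$. What remains at the end is the last part.

Each part has weight less than $5M/2$, and so has at most four dummy leaves. Each cut lowers the total weight by at least $M/2$, so the number of parts is $m\le2k/M+1\le3k/M$.

Let $Y$ be the union of the bags at which cuts were made. Let $Y_i$ be the union of the at most five such bags that are the root of part $i$ or are represented by its dummy leaves. The bags containing any given node form a subtree. So a node outside $Y$ has all its bags in one part, and this defines the sets $R_i$.

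A neighbour of $R_i$ occurs in a bag of part $i$. If it is outside $Y$, it lies in $R_i$. Otherwise its subtree reaches a cut bag, and so includes one of the bags forming $Y_i$. ∎

## Appendix C. Proof of Theorem 3

It suffices to take $q=8M$. We first show that any state $H$ with $k=\mathrm{dist}(H,G^*)\ge M$ is $(q,\gamma nM/6)$-improvable. For the class sampler, let $H$ be any member of the class.

*The pieces.* For the DAG sampler, give weight one to each node with the wrong parent set. For the class sampler, charge each set in $C(H)\setminus C(G^*)$ to its head in $H$, and each set in $C(G^*)\setminus C(H)$ to its head in $G^*$. The weight of a node is the number of sets charged to it. In both cases the weights total $k$ and are at most $2^{\kappa+1}\le M/2$.

Apply Lemma 2 to the skeleton of $G^*$, and define $H_i$ by
$$\mathrm{pa}^{H_i}_v=\begin{cases}\mathrm{pa}^*_v&v\in R_i,\\ \emptyset&v\in Y_i,\\ \mathrm{pa}^H_v&\text{otherwise.}\end{cases}$$
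No edge of $H_i$ enters $R_i\cup Y_i$ from outside. Inside that set $H_i$ is a subgraph of $G^*$, and outside it is a subgraph of $H$. Hence $H_i\in\mathcal G$.

*Some piece gains.* By modularity, (B) and (C),
$$\begin{aligned}\sum_i\big(s(H_i)-s(H)\big)&=\sum_{v\notin Y}\big(s_v(\mathrm{pa}^*_v)-s_v(\mathrm{pa}^H_v)\big)-\sum_i\sum_{v\in Y_i}s_v(\mathrm{pa}^H_v)\\&\ge s(G^*)-s(H)-2Bn|Y|-Bn\sum_i|Y_i|\\&\ge\gamma nk-21(t+1)Bnk/M\ \ge\ \gamma nk/2 .\end{aligned}$$
Since $m\le3k/M$, some $H_i$ gains at least $\gamma nM/6$.

*Each piece fits in a block.* For the DAG sampler, $\mathrm{dist}(H,H_i)\le3M+|Y_i|\le4M$.

For the class sampler, a set in $C(H_i)\setminus C(H)$ is a true set with true head in $R_i$, so it is charged to $R_i$. Next let $S\in C(H)\setminus C(H_i)$. Its head $v$ in $H$ lies in $R_i\cup Y_i$, and there are three cases.

- If $v\in Y_i$, there are at most $2^\kappa|Y_i|$ choices of $S$.
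- If $v\in R_i$ and $S$ is false, then $S$ is charged to $R_i$.
- If $v\in R_i$ and $S$ is true, its true head equals or neighbours $v$. That head is not in $R_i$, because $S\notin C(H_i)$. So it lies in $Y_i$, which gives at most $2^\kappa|Y_i|$ further choices.

Thus $\mathrm{dist}(H,H_i)\le3M+2^{\kappa+1}|Y_i|\le4M$. For either sampler, $H$ and $H_i$ therefore share a fibre of a block of size $q$.

*The relaxation time.* Let $N$ be the set of states at distance less than $M$ from $G^*$, and let $G^\circ$ be its highest-scoring element. Shift $f$ so that $f(G^\circ)=0$. Every state in $N$ shares a fibre with $G^\circ$ for some block of size $q$. For fixed $W$, the fibre $\Phi$ of $G^\circ$ has $\pi(N\cap\Phi)\le p^{\kappa q}\pi(G^\circ)$. The calculation in Appendix A then gives $\sum_{N\cap\Phi}\pi f^2\le2p^{\kappa q}\mathcal E_W(f)$. Summing over $W$,
$$\sum_{H\in N}\pi(H)f(H)^2\le2p^{(\kappa+1)q}\mathcal E_q(f).$$

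With $L=\gamma nM/6$, the assumption on $n$ gives $\varepsilon\le p^{-(\kappa+1)M/6}\le1/4$ in Lemma 1. All states outside $N$ are improvable, so
$$\|f\|^2\le6p^{(\kappa+1)q}\mathcal E_q(f)+\tfrac12\|f\|^2.$$
The result follows because $\mathrm{Var}_\pi f\le\|f\|^2$. ∎

## Appendix D. Proof of Theorem 4

We transform any $H\in\mathcal G$ into $G^*$ by changes of single edges that never create a false set or remove a true one.

Treat the nodes in the order $y=p,\dots,1$. When we reach $y$, every larger node has its true parents, and no node of $[y]$ has a parent outside $[y]$. Note that a true subset of $[y]$ that contains $y$ lies in $F_y$.

First delete, one at a time, the edges between $y$ and nodes $u\in[y]\setminus F_y$. The sets removed lie in $[y]$ and contain $u$ and $y$, so they are false.

Next, while $\mathrm{pa}_y\ne\mathrm{pa}^*_y$, let $x$ be the first element of $\mathrm{pa}^*_y\setminus\mathrm{pa}_y$ in a topological order of the current graph. Insert $x\to y$, removing $y\to x$ if it is present. This step has three properties.

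- The graph stays in $\mathcal G$. A longer path from $y$ to $x$ would remain in $[y]$, so its second node would be an earlier element of $\mathrm{pa}^*_y\setminus\mathrm{pa}_y$. Only $y$ gains a parent, and it has at most $d$.
- Every new set lies in $F_y$ and contains $y$, and so is true.
- No true set is removed. Such a set would contain $y$, have head $x$ and lie in $[y]$, and hence in $F_y$. Its other elements precede $x$, so they are already parents of $y$. The set is therefore still supported, with head $y$.

At the end, $y$ has its true parents and no child in $[y]$, so the induction continues.

If $H$ is not equivalent to $G^*$, consider the first step that changes its class. This step raises the score by at least $L$, and every set it affects contains both ends of the edge. So every wrong class is $(2,L)$-improvable.

Lemma 1 applies with $\varepsilon\le p^{-2}$, which gives the bound on $\nu$. If $f$ vanishes on the true class, it also gives $\|f\|^2\le2p^2\mathcal E_2(f)+\frac12\|f\|^2$. ∎

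## Appendix E. Proof of Theorem 5

Since $G^*$ is simple, its skeleton has no triangles, and a true set with two nodes in $F_v$ lies in $F_v$ and contains $v$.

A *flip* reverses an edge from a node with no parents to a node with one parent. It preserves the equivalence class. Let
$$\mathcal F(f)=\sum\mu(K)(f(K)-f(K'))^2,$$
where the sum is over unordered pairs related by a flip. The flips of a given pair of nodes $W$ form a matching within the fibres of $W$, so they contribute at most $2\mathcal E_W(f)$. Hence $\mathcal F\le p^2\mathcal E_2$.

*(i) The true class.* Each parentless node of $G^*$ spans a tree, consisting of itself and the nodes reached from it through nodes of in-degree one. Equivalent DAGs are connected by covered edge reversals (Chickering, 1995). Without triangles these are exactly the flips, and a flip moves the root of one tree along one edge. So the true class, with its flips, is a Cartesian product of trees.

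On a tree with at most $p$ nodes, $\sum_x(f(x)-\bar f)^2\le p^2\sum_{xx'}(f(x)-f(x'))^2$, where the second sum is over edges. Shift $f$ to have mean zero on the true class. Tensorisation of variance gives
$$\sum_{H\sim G^*}\mu(H)f(H)^2\le p^2\mathcal F(f).\tag{4}$$

*(ii) The structure of a wrong DAG.* Let $H\not\sim G^*$. Call $v$ *faulty* if some set in $C(H)\triangle C(G^*)$ contains $v$ or lies in $F_v$. Let $y$ be the largest faulty node. It depends only on the class of $H$.

Suppose $H$ has an edge $z\to x$ with $z>\max(x,y)$. As $z$ is not faulty, $x\to z$ is an edge of $G^*$. We make three observations.

- $\mathrm{pa}^*_z=\{x\}$. If $u$ were another true parent, $H$ would support $\{u,x,z\}$ but not $\{u,x\}$. The head of the triple would then be $z$, contradicting $z\to x$.
- $\mathrm{pa}^H_x=\{z\}$. Another parent $u$ would make $\{u,x,z\}$ supported, hence true, and hence a subset of $F_z=\{x,z\}$.
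- Any parent of $z$ in $H$ is a true neighbour of $z$ other than $x$, and so is larger than $z$.

By induction, the proper ancestors of $x$ form a single directed path of nodes larger than $y$. In particular, no directed path of $H$ leaves $[y]$ and returns to it. All of this holds for every DAG equivalent to $H$.

*(iii) Reaching an improvable DAG.* Suppose first that $y$ is adjacent to some $u\in[y]\setminus F_y$. By (ii), the endpoint that this edge enters has no parent outside $[y]$. Deleting the edge therefore removes only false sets, and $H$ is improvable by (D).

Assume now that all neighbours of $y$ in $[y]$ lie in $F_y$. If $y$ has a parent larger than itself, flip the edges of its ancestor path in turn, starting at the top, until $y$ has no parent. Call the result $K$, or put $K=H$ if no flips were needed. In either case $\mathrm{pa}^K_y\subseteq F_y$.

Form $\hat K$ by giving $y$ the parents $\mathrm{pa}^*_y$ and removing from each $x\in\mathrm{pa}^*_y$ all its parents in $F_y$. Then $y$ has no child in $[y]$, so $\hat K$ is acyclic by (ii). Also $\hat K[F_y]=G^*[F_y]$.

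All new sets lie in $F_y$. A removed set that is not contained in $F_y$ has two nodes in $F_y$, and so is false. If $K[F_y]\not\sim G^*[F_y]$, then (D) and (E) give $s(\hat K)\ge s(K)+L$.

Otherwise, since $y$ is the largest faulty node, $K$ supports a false subset of $[y]$ that contains $y$ and is not contained in $F_y$. This set is removed, so again $s(\hat K)\ge s(K)+L$.

The move alters only nodes of $F_y$. It alters at most $q_0$ of them unless $\mathrm{pa}^*_y\neq\emptyset$ and every $x\in\mathrm{pa}^*_y$ has a parent in $F_y$. In that case $y$ has no parents. Let $x$ be the second node of $F_y$ in a topological order of $K$. Its only parent in $F_y$ is $y$, and reversing $y\to x$ creates no cycle. There are two possibilities.

- If $x$ has another parent, the reversal removes at least one false set, removes no true set and adds no set. So $K$ is $(2,L)$-improvable.
- Otherwise the reversal is a flip, and we perform it. Now $x$ has no parents, so the move above alters at most $d$ nodes.

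Thus a sequence of fewer than $p$ flips, which moves one root along a simple path, takes $H$ to a $(q_0,L)$-improvable DAG $H^\sharp$.

*(iv) Congestion.* From any DAG in this sequence and the initial position of the root, we recover $H$ by reversing the ancestor path of that node. Each DAG therefore lies on at most $p$ of the sequences. By Cauchy–Schwarz,
$$\sum_{H\not\sim G^*}\mu(H)f(H)^2\le2p^2\mathcal F(f)+2p\sum_{H\in U}\mu(H)f(H)^2 .$$
Combine this with (4) and Lemma 1, in which $\varepsilon\le p^{-4}$, to get
$$\|f\|^2\le(3p^4+8p^{q_0+1})\,\mathcal E_{q_0}(f)+4p\varepsilon\|f\|^2.$$
Since $4p\varepsilon\le1/2$, the bound on $t_{\rm rel}$ follows. Finally, the wrong DAGs have total mass at most $p\,\mu(U)\le p^{-3}$. ∎

## Appendix F. Proof of Theorem 6

Let $h(T)$ be the entropy of $X_T$, and put $J_S=-\sum_{T\subseteq S}(-1)^{|S\setminus T|}h(T)$. Hats denote the values under the empirical distribution, or under the fitted Gaussian.

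By standard concentration and a union bound, the following holds with probability at least $1-1/p$. All cell frequencies of at most $\kappa+1$ binary variables, or all sample correlations, are within $\delta=O(\sqrt{\log p/n})$ of their population values. We work on this event.

In the binary case, the chain rule in the true order shows that every cell of $j$ variables has probability at least $\eta^j$. By Stirling's formula, the log marginal likelihood of the columns $T$ is $-n\hat h(T)-\frac12(2^{|T|}-1)\log n+O(1)$. By Möbius inversion, the likelihood contributes
$$n\hat J_S-\tfrac12\log n+O(1)\tag{5}$$
to $r_S$. In the Gaussian case it contributes exactly $n\hat J_S$. In both cases $\hat J_S=J_S+O(\delta)$, and so
$$r_S=n\big(J_S-\gamma_0\mathbf 1\{|S|=2\}+O(\delta)\big).$$
This gives (B).

To prove (C), fix $H$ and a topological order of $H$. Let $I_z$ be the mutual information between $X_z$ and its predecessors, given its parents in $H$. Then
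$$\sum_{S\in C(G^*)}J_S-\sum_{S\in C(H)}J_S=\sum_zh(z\mid\mathrm{pa}^H_z)-h(V)=\sum_zI_z.$$
Call $z$ *bad* if $I_z\ge\tau$. Let $b$ be the number of bad nodes, and $e$ the number of false pairs in $C(H)$.

*Missing sets.* Let $S$ be true but not supported by $H$, and let $z$ be its last element in the order of $H$. Some $u\in S\setminus\{z\}$ is not a parent of $z$ in $H$. Put $T=(S\cup\mathrm{pa}^H_z)\setminus\{u,z\}$. In $G^*$, the nodes $u$ and $z$ are adjacent or have a common child in $T$. Hence $I_z\ge I(X_u;X_z\mid X_T)\ge\tau$. Each node lies in at most $D$ true sets, so at most $Db$ true sets are missing.

*False sets.* Let $S\in C(H)$ be false, with head $v$. At most $2^\kappa e$ such sets include a false pair containing their head. For the others, $v$ is a true neighbour of every other element of $S$.

Let $w$ be the largest element of such a set. As $S$ is false, $w$ is not a true neighbour of some other $u\in S$. So $v\notin\{u,w\}$, and $v$ is a common neighbour of $u$ and $w$ in $G^*$ but not a common child. In $H$, the node $v$ is a parent of neither. Hence either $\{u,w\}$ is a false pair of $H$, or the later of $u,w$ in the order of $H$ is bad. This leaves at most $\Delta(e+b)$ choices of $v$. So $H$ supports at most $D(e+b)$ false sets.

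*The margin.* It follows that $k=|C(H)\triangle C(G^*)|\le D(e+2b)$, and
$$\frac{s(G^*)-s(H)}n\ge\tau b+\gamma_0(e-Db)-O(\delta)k\ge\gamma_0(e+2b)-O(\delta)k\ge\frac{\gamma_0}{2D}\,k$$
when $n\ge C\log p$. This is (C) for the class sampler, with $k_0=1$.

Now let $G^*$ be $\ell$-rigid. Consider a node at distance more than $\ell+1$ in $G^*$ from every set of $C(H)\triangle C(G^*)$. It has its true neighbours in $H$. Around each incident edge, $H$ and $G^*$ induce equivalent subgraphs, so the edge has its true direction. The node therefore has its true parents. Thus $O(k)$ parent sets are wrong, and (C) holds for the DAG sampler with a smaller constant $\gamma$.

Theorem 3 and (2) give the mixing bound, and $q=p$ gives exact samples. At most $p^{(\kappa+1)k}$ states lie at distance $k$ from $G^*$, so summing (C) over $k$ gives the bound on the posterior probability. ∎

## Appendix G. Proofs of Theorem 7 and Proposition 8

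*The scores.* We use the event and notation of Appendix F. By taking $c/C$ small in (3), we may assume that $\beta$ and $\delta/\beta$ are below any fixed constant. In particular, all conditional probabilities are at least $1/8$, and (5) applies.

Let $Q$ be the product distribution with means $m_v$. The functions $Z_S$ are orthonormal under $Q$. By the chain rule, the joint law of any $2\kappa$ variables is within $O(\beta)$ of its law under $Q$. Let $v$ be the largest element of $S$, and condition on the variables before $v$. This gives
$$E Z_S=E\big[Z_{S\setminus\{v\}}\,E[Z_v\mid X_{\mathrm{pa}^*_v}]\big]=\theta_S+O(\beta^2).$$
So the sample mean of $Z_S$ is $\hat\rho_S=\theta_S+O(\beta^2+\delta)$, which is $O(\beta)$.

The empirical law of $X_T$ has density $1+\sum_{\emptyset\ne S\subseteq T}\hat\rho_SZ_S$ with respect to $Q$. Its relative entropy is therefore $\frac12\sum_{\emptyset\ne S\subseteq T}\hat\rho_S^2+O(\beta^3)$. This differs from $-\hat h(T)$ by a sum of single-node terms, so $\hat J_S=\frac12\hat\rho_S^2+O(\beta^3)$ for $|S|\ge2$.

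A binary network $G$ has $p+|C(G)|$ free parameters. Hence, by (5),
$$r_S=\tfrac n2\hat\rho_S^2-\lambda+O(n\beta^3+1).$$
Put $\xi=2^{-\kappa-2}$. Choosing $C$ large and then $c$ small, we obtain $|r_S|=O(n\beta^2)$ and
$$\begin{aligned}r_S&\ge-(1+\xi)\lambda&&\text{for all }S,\\ r_S&\le-(1-\xi)\lambda&&\text{if }\theta_S=0,\\ r_S&\ge2^{\kappa+1}\lambda&&\text{if $S$ is strong.}\end{aligned}\tag{6}$$
We will use the inequalities, valid for $0\le j<2^\kappa$,
$$(1-\xi)(j+1)-(1+\xi)j\ge\tfrac12,\qquad2^{\kappa+1}-(1+\xi)j\ge\tfrac12.\tag{7}$$

*Theorem 7.* Part (a) follows from (6), Theorem 4 with $L=\lambda/2$, and (2).

For part (b), condition (D) holds with $L=\lambda/2$, and it remains to check (E). Let $K$ be a DAG on $F_v$ that is not equivalent to the star $G^*[F_v]$. If $K$ fails to support some strong subset of $F_v$, then (6) and the second inequality in (7) give (E). This settles families with one parent.

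Otherwise $F_v$ has a head $z$ in $K$, and the sets headed by $z$ are as numerous as those supported by the star. Moreover, $K$ supports at least one further set. If $z=v$, this is because $K$ is not the star. If $z\ne v$, it is the strong set avoiding $z$. So $K$ supports more false sets than it misses true ones, and the first inequality in (7) gives (E). Theorem 5 and (2) complete the proof. ∎

*Proposition 8.* The strong sets are $F_y$ and the $d$ pairs $\{x,y\}$ with $x\in[d]$. Every other set has $\theta_S=0$.

Let $\mathcal A$ consist of the following DAGs. Some $z\in[d]$ has parents $F_y\setminus\{z\}$. The other $d-1$ nodes of $[d]$ are joined to $y$, with at most one of these edges pointing into $y$. There are no further edges.

These $d^2$ DAGs support all strong sets and exactly $2^d-3$ other sets. Any DAG outside $\mathcal A$ that supports all strong sets, and in which $y$ is not the head of $F_y$, supports more than $2^d-3$ other sets.

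To make $y$ the head of $F_y$, starting from $A\in\mathcal A$, one must change the parents of $y$, of $z$, and of at least $d-2$ other children of $y$. That is $d$ changes. So any $K\notin\mathcal A$ reachable from $A$ in one step either misses a strong set or supports more than $2^d-3$ other sets. By (6) and (7), $\mu(K)\le e^{-\lambda/2}\mu(A)$.

By reversibility, the probability of moving from $A$ to $K$ is at most $e^{-\lambda/2}$. The probability of leaving $\mathcal A$ in one step is therefore at most $p^{(\kappa+1)d}e^{-\lambda/2}$.

The true DAG supports all strong sets and fewer other sets than $A$ does. Hence $\mu(\mathcal A)\le d^2e^{-\lambda/2}\le1/2$. Taking the indicator of $\mathcal A$ as the test function gives the bound on $t_{\rm rel}$. ∎
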